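\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{exA}{Running example A}
\newtheorem*{exB}{Running example B}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ib}{\boldsymbol{i}}
\newcommand{\jb}{\boldsymbol{j}}
\newcommand{\Gb}{\boldsymbol{G}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tail}{\overline{\Phi}}

\begin{document}

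\begin{center}
{\Large\textsc{The range of the Gaussian approximation for $U$-statistics\\[2pt] on row-column exchangeable matrices}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
By a theorem of Le Minh, a $U$-statistic on a dissociated row-column exchangeable matrix is asymptotically Gaussian as soon as its principal support graphs are connected. We determine how far into the tails this approximation remains valid, for every bounded kernel and every order of degeneracy. The answer is given by an explicit number $\tau$, a variant of graph toughness, which measures how the support graphs fall apart when nodes are deleted. Le Minh's hypothesis is the condition $\tau>0$. Let $N$ be the total number of rows and columns. Among the speeds $1\ll t_N\ll N$, the Gaussian moderate deviation principle holds if and only if $t_N=o(N^\tau)$. Tail probabilities are equivalent to Gaussian ones up to $o(N^{\min(\tau/2,1/6)})$ standard deviations. These results rest on a formula that gives, up to constant factors, the $L^t$ norm of the $U$-statistic for all $t$ up to the smaller dimension of the matrix. The criterion extends to unbalanced dimensions, and a sufficient condition is given for unbounded kernels.

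\paragraph{Keywords:} degenerate $U$-statistics, row-column exchangeability, moderate deviations, cumulants, graph toughness.

\section*{Introduction}

A non-degenerate $U$-statistic of $n$ independent and identically distributed (i.i.d.) observations is asymptotically Gaussian \citep{hoeffding}. If its kernel is bounded, it also shares the tail behavior found by \citet{cramer} for the sample mean. The probability of a deviation of $x\to\infty$ standard deviations is equivalent to the Gaussian tail $\tail(x)$ for $x=o(n^{1/6})$, and its logarithm is equivalent to $-x^2/2$ for $x=o(n^{1/2})$. This follows, for example, from the cumulant bounds of \citet{fmn16}. For degenerate kernels there is no Gaussian range to speak of, since the limit is not Gaussian \citep{rubin}. Exchangeable matrices are different: they admit Gaussian limits at every order of degeneracy.

\paragraph{Motivation and applications.}
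Test statistics for bipartite networks are often degenerate under the null hypothesis \citep{leminh24,leminh26}. A central limit theorem (CLT) justifies such a test at a fixed level. It does not justify a very small $p$-value, or a level corrected for a large number of tests. For these, the \emph{relative} error of the Gaussian approximation must be small far in the tail. We will see that two statistics with the same rate of convergence and the same limit can behave very differently in this respect.

\paragraph{$U$-statistics on RCE matrices.}
Let $Y=(Y_{ij})_{i,j\ge1}$ be \emph{row-column exchangeable} (RCE): permuting its rows and, separately, its columns does not change its law. We assume that $Y$ is \emph{dissociated}: submatrices with no row and no column in common are independent. Fix $p,q\ge1$ and a function $h$ of a $p\times q$ matrix that is invariant under row and column permutations. Write $[m]=\{1,\dots,m\}$. For $m\ge p$ and $n\ge q$, set
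\[
U_{m,n}=\binom mp^{-1}\binom nq^{-1}\sum_{\substack{\ib\subseteq[m],\ |\ib|=p\\ \jb\subseteq[n],\ |\jb|=q}}h(Y_{\ib,\jb}),
\qquad Z_{m,n}=\frac{U_{m,n}-\theta}{\sigma_{m,n}},
\]
where $\theta$ and $\sigma_{m,n}^2$ are the mean and the variance of $U_{m,n}$. We write $\|h\|_t$ for the $L^t$ norm of $h(Y_{[p],[q]})$, and assume that this variable is square-integrable and not constant. The kernel is \emph{bounded} if $\|h\|_\infty<\infty$, which is always the case for binary networks.

\citet{leminh24} expands $U_{m,n}$ into orthogonal terms indexed by bipartite graphs. We call the non-empty graphs with a non-zero term the \emph{support graphs}. Their least number of nodes is the \emph{principal degree} $d$, and those with $d$ nodes are \emph{principal}. The main theorem of that paper says that $Z_{m,n}$ converges to $\mathcal N(0,1)$ if the principal support graphs are connected, when $m$ and $n$ grow proportionally to $N=m+n$.

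\begin{exA}[Signed motifs]
Let the $Y_{ij}$ be independent uniform signs, and let $F$ be a connected bipartite graph with $p$ row nodes and $q$ column nodes. Let $h$ be the sum of $\prod_{(i,j)\in E(F')}Y_{ij}$ over the copies $F'$ of $F$ on the rows $[p]$ and the columns $[q]$. The support graphs are the copies of $F$. The path on six nodes and the complete bipartite graphs $K_{2,4}$ and $K_{1,5}$ all give a Gaussian limit at rate $N^3$. We will see that, on the logarithmic scale, the tails are Gaussian for all $x=o(N^{1/2})$ in the first case, but only for $x=o(N^{1/3})$ in the second and $x=o(N^{1/8})$ in the third.
\end{exA}

\paragraph{Contribution.}
Let $v(G)$ and $\omega(G)$ be the numbers of nodes and of connected components of $G$, and let $G-S$ be obtained by deleting the nodes in $S$. We introduce the index
\begin{equation}\label{eq:tau}
\tau=\min\left\{\frac{v(G)-d+|S|}{\omega(G-S)-1}\ :\ G\text{ a support graph},\ S\subseteq V(G),\ \omega(G-S)\ge2\right\}.
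\end{equation}
It is positive exactly under the hypothesis of Le Minh's theorem. Our main result, Theorem~\ref{th:main}, shows that for bounded kernels its value is the exponent of the Gaussian range. Within the scale $x=o(N^{1/2})$, the tails of $Z_{m,n}$ are logarithmically Gaussian for $x\ll N^{\tau/2}$, and this fails from a constant multiple of $N^{\tau/2}$ onwards. The relative error tends to zero for $x=o(N^{\min(\tau/2,1/6)})$. Unlike the limit distribution, the range also depends on the support graphs that are not principal. The underlying estimate, Theorem~\ref{th:moments}, gives the order of the moments and of the tails beyond the Gaussian range as well, with no connectedness assumption.

\paragraph{Relation to prior work.}
The role of connectedness was discovered by \citet{jn} for unipartite graphs. For RCE matrices, \citet{leminh26} completes \citet{leminh24} by identifying the Wiener chaos limits of disconnected principal support graphs, and proves CLTs that are uniform over classes of laws. In the unipartite setting, \citet{kaur} and \citet{zhang} bound the absolute error of the Gaussian approximation. These results do not control relative errors at polynomially large $x$. The closest results on moderate deviations are those of \citet{fmn16,fmn20}, for subgraph counts in Erd\H{o}s--R\'enyi graphs and non-degenerate counts in graphon models, and those of \citet{liu}, who reach $x=o(n^{1/(2+4k)})$ for bounded generalized $U$-statistics of order $k$ and principal degree one. The dependency graph method of \citet{fmn16} already covers the case $d=1$ of our theorem. We know of no earlier determination of the range at a general order of degeneracy.

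Several tools are borrowed. Lemma~\ref{lem:tensor} is a weak form of the moment estimates for chaoses developed by \citet{latala} and \citet{al}, and obtained in every order by \citet{meller}. We claim no novelty for it, and include a short proof by the Gaussian smoothing method of \citet{adenali}. We also use the entropy method of \citet{friedgut}, the tree bound of \citet{penrose}, and a lemma of \citet{rss}. The toughness of a graph is due to \citet{chvatal}, and the ratio $|S|/(\omega(G-S)-1)$ is the variant of \citet{enomoto}.

\paragraph{Summary and outline.}
Section~\ref{sec:graphs} recalls the orthogonal decomposition and defines the quantities attached to the cuts of the support graphs. Section~\ref{sec:mc} estimates moments and cumulants. Section~\ref{sec:asymp} proves the main theorem and applies it to two running examples. Section~\ref{sec:ext} treats unbalanced dimensions and unbounded kernels. The longer proofs are in the appendices.

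\section{Support graphs and their cuts}\label{sec:graphs}

This section fixes the notation. Throughout the paper, $c$ and $C$ are positive constants that may change from line to line. They depend on the kernel and on the model, but not on $m$, $n$, or the order of a moment or cumulant. We write $a\asymp b$ for $cb\le a\le Cb$, and we set $D=p+q$ and $\nu=\min(m,n)$.

\subsection{The orthogonal decomposition}

We fix an Aldous--Hoover--Kallenberg (AHK) representation $Y_{ij}=\phi(\xi_i,\eta_j,\zeta_{ij})$, in which all the arguments are independent and uniform on $[0,1]$ \citep{kallenberg}. A graph $G$ has row nodes $V_1(G)$, column nodes $V_2(G)$ and edges $E(G)\subseteq V_1(G)\times V_2(G)$. Its node set $V(G)$ is the disjoint union of the two sides, whose sizes are $v_1(G)$ and $v_2(G)$. Isolated nodes are allowed, and isomorphisms preserve the sides. The complete graph on $[m]$ and $[n]$ is $K_{m,n}$. We write $H(G)$ for the family of AHK variables carried by the nodes and the edges of $G$.

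If $V_1(G)\subseteq\ib$ and $V_2(G)\subseteq\jb$, with $|\ib|=p$ and $|\jb|=q$, define recursively
\[
p^G=\E[h(Y_{\ib,\jb})\mid H(G)]-\sum_{F\subsetneq G}p^F .
\]
We use the following facts from \citet{leminh24}. The variable $p^G$ does not depend on the choice of $(\ib,\jb)$. Isomorphic graphs give the same function of their AHK variables. Finally, for every graph $F$,
\begin{equation}\label{eq:canon}
\E[p^G\mid H(F)]=0\quad\text{unless }G\subseteq F .
\end{equation}
In particular, the $p^G$ are orthogonal. The recursion also gives $\|p^G\|_t\le C\|h\|_t$ for $1\le t\le\infty$.

A \emph{support graph} is a non-empty graph $G$ with $v_1(G)\le p$, $v_2(G)\le q$ and $p^G\ne0$. Let $\cS_{m,n}$ be the set of support graphs contained in $K_{m,n}$, and let $\cS=\cS_{p,q}$. The \emph{weight} of a set $S$ of $a$ row nodes and $b$ column nodes is $w(S)=m^an^b$, and $w(G)=w(V(G))$. Writing $(m)_r$ for the falling factorial and counting the pairs $(\ib,\jb)$ that contain a given graph, we get
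\begin{equation}\label{eq:dec}
U_{m,n}-\theta=\sum_{G\in\cS_{m,n}}a_G\,p^G,\qquad
a_G=\frac{(p)_{v_1(G)}(q)_{v_2(G)}}{(m)_{v_1(G)}(n)_{v_2(G)}}\asymp\frac1{w(G)} .
\end{equation}
The number of copies of $G$ in $K_{m,n}$ is of order $w(G)$, so that
\begin{equation}\label{eq:var}
\sigma_{m,n}^2\asymp\max_{G\in\cS}w(G)^{-1}.
\end{equation}

\subsection{The toughness index}

\begin{definition}
A \emph{cut} is a pair $(G,S)$ with $G\in\cS$, $S\subseteq V(G)$ and $\omega(G-S)\ge2$. The set $S$ may be empty. The \emph{toughness index} is the number $\tau$ in~\eqref{eq:tau}. We also define
\[
T=\min_{\text{cuts }(G,S)}\big(\sigma_{m,n}^2\,w(G)\,w(S)\big)^{1/(\omega(G-S)-1)},\qquad \Lambda=\min(T,\nu),
\]
with $\tau=T=\infty$ if there is no cut, and, for $t\ge1$,
\[
\Psi(t)=\max_{G\in\cS}\ \max_{S\subseteq V(G)}\left(\frac{t^{\omega(G-S)}}{w(G)\,w(S)}\right)^{1/2}.
\]
\end{definition}

By~\eqref{eq:var}, we have $T\ge c$, and the terms of $\Psi(t)$ with $\omega(G-S)\le1$ are at most $C\sigma_{m,n}\sqrt t$. The number $T$ is the first value of $t$ at which a term given by a cut reaches $\sigma_{m,n}\sqrt t$. Hence
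\begin{equation}\label{eq:psi}
\Psi(t)\le C\sigma_{m,n}\sqrt t\ \text{ if }t\le T,\qquad
\Psi(t)\ge\frac{\sigma_{m,n}\,t}{\sqrt T}\ \text{ if }t\ge T,\qquad
\Psi(2t)\le2^{D/2}\Psi(t).
\end{equation}

\begin{remark}
The numerator $k=v(G)-d+|S|$ in~\eqref{eq:tau} vanishes only if $S$ is empty and $G$ is principal and disconnected. So $\tau>0$ if and only if all principal support graphs are connected. In that case $\tau\ge1/d$, because $\omega(G-S)-1\le d+k-1\le dk$.
\end{remark}

\begin{exB}[Row heterogeneity in binary networks]
Let $Y_{ij}=\mathbf 1\{\zeta_{ij}\le g(\eta_j)\}$ with $0<g<1$, so that the rows are homogeneous. The kernel used by \citet{leminh24} to test row homogeneity is $h=\frac12(Y_{11}-Y_{21})(Y_{12}-Y_{22})$. With $e_{ij}=Y_{ij}-g(\eta_j)$,
\[
2h=e_{11}e_{12}+e_{21}e_{22}-e_{11}e_{22}-e_{21}e_{12}.
\]
The support graphs are the copies of $K_{1,2}$ and the pairs of disjoint edges, so $d=3$. Deleting the center of $K_{1,2}$ gives the ratio $1$ in~\eqref{eq:tau}. So does a pair of disjoint edges with $S=\emptyset$, and the other cuts give larger ratios. Thus $\tau=1$.
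\end{exB}

\section{Moments and cumulants of $U$-statistics on RCE matrices}\label{sec:mc}

We first bound the weighted number of sequences of graphs that can contribute to a moment. This single estimate controls both the moments and the cumulants. All the results of this section hold for arbitrary $m\ge p$ and $n\ge q$.

\subsection{Closed sequences of graphs}\label{sec:closed}

A sequence $(G_1,\dots,G_k)$ of support graphs is \emph{closed} if each $G_\ell$ is contained in the union of the other members. By~\eqref{eq:canon}, $\E[\prod_\ell p^{G_\ell}]=0$ for any other sequence. A sequence is \emph{linked} if it cannot be split into two non-empty subsequences with no node in common. Set
\[
A_k=\sum_{\substack{(G_1,\dots,G_k)\in(\cS_{Dm,Dn})^k\\ \text{closed}}}\ \prod_{\ell=1}^k\frac1{w(G_\ell)} .
\]
The graphs range over the enlarged graph $K_{Dm,Dn}$, but $w$ is still defined from $m$ and $n$. The extra room is needed in Section~\ref{sec:cum}.

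\begin{proposition}\label{prop:count}
For every integer $1\le k\le2\nu$, we have $A_k\le(C\Psi(k))^k$.
\end{proposition}

The proof uses two lemmas, which are proved in Appendix~\ref{app:closed}. Given $t\ge2$, call a real array \emph{admissible} if its entries lie in $[-1,1]$ and the sum of their squares is at most $t$. Let $\cA$ and $I_\alpha$, $\alpha\in\cA$, be finite sets. For a tensor $M$ indexed by $\prod_{\alpha\in\cA}I_\alpha$, define
\[
[M]_t=\max_\pi\ \sup\Big|\Big\langle M,\bigotimes_{B\in\pi}x^B\Big\rangle\Big| ,
\]
where $\pi$ runs over the partitions of $\cA$, and $x^B$ over the admissible arrays indexed by $\prod_{\alpha\in B}I_\alpha$. If $\cA$ is empty, then $M$ is a number and $[M]_t=|M|$.

\begin{lemma}\label{lem:tensor}
Let $\chi^\alpha\in\mathbb R^{I_\alpha}$, $\alpha\in\cA$, be random vectors whose coordinates are all independent, centered and bounded by $2$ in absolute value. Then $\|\langle M,\bigotimes_\alpha\chi^\alpha\rangle\|_t\le C[M]_t$, where $C$ depends only on $|\cA|$.
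\end{lemma}

The second lemma evaluates this bound for the tensor of a graph. It is the step where node cuts appear, and its proof relies on the graph being bipartite.

\begin{lemma}\label{lem:cut}
Let $G$ be a bipartite graph and let $N_v\ge t\ge2$, $v\in V(G)$, with $N_v$ integers. Let $\pi$ be a partition of $V(G)\cup E(G)$. For $B\in\pi$, let $V(B)$ consist of the nodes in $B$ and the endpoints of the edges in $B$, and let $x^B$ be an admissible array indexed by $\prod_{v\in V(B)}[N_v]$. Then
\[
\sum_{\ib\in\prod_v[N_v]}\ \prod_{B\in\pi}\big|x^B(\ib_{V(B)})\big|\ \le\ \max_{S\subseteq V(G)}\Big(t^{\omega(G-S)}\prod_{v\notin S}N_v\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Let $\chi$ equal $2$ with probability $1/3$ and $-1$ otherwise. Then $\E\chi=0$ and $\E\chi^j\ge1$ for all $j\ge2$. Place independent copies $\chi_x$ on all the nodes and edges $x$ of $K_{Dm,Dn}$, and let
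\[
R=\sum_{G\in\cS_{Dm,Dn}}w(G)^{-1}\prod_{x\in V(G)\cup E(G)}\chi_x .
\]
Then $A_k\le\E R^k\le\|R\|_t^k$, where $t=2\lceil k/2\rceil\le2\nu$.

Fix $G\in\cS$ and let $\cA=V(G)\cup E(G)$. Put $N_v=Dm$ for row nodes and $N_v=Dn$ for column nodes. Each $\ib\in\prod_v[N_v]$ maps an element $\alpha\in\cA$ to a node or an edge $\ib(\alpha)$ of $K_{Dm,Dn}$. Let $R_G$ be the sum of $\prod_\alpha\chi_{\ib(\alpha)}$ over the injective maps $\ib$. We have $\|R\|_t\le\sum_{G\in\cS}w(G)^{-1}\|R_G\|_t$.

We decouple $R_G$ by the usual random coloring. Give the nodes and edges of $K_{Dm,Dn}$ independent uniform colors in $\cA$, and keep the terms in which $\ib(\alpha)$ has color $\alpha$ for every $\alpha$. Each term is kept with probability $|\cA|^{-|\cA|}$. By Jensen's inequality, $\|R_G\|_t$ is at most $C$ times the norm of the kept sum for some coloring. In that sum, different $\alpha$ use disjoint families of variables, so these can be taken from independent arrays $\chi^\alpha$. Adding all the missing terms can only increase an even moment, since all the moments of $\chi$ are non-negative. Therefore
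\[
\|R_G\|_t\le C\Big\|\sum_{\ib\in\prod_v[N_v]}\prod_{\alpha\in\cA}\chi^\alpha_{\ib(\alpha)}\Big\|_t
\le C\max_{S\subseteq V(G)}\Big(t^{\omega(G-S)}\frac{w(G)}{w(S)}\Big)^{1/2}.
\]
The last step combines Lemmas~\ref{lem:tensor} and~\ref{lem:cut}. Indeed, the map $\ib_{V(B)}\mapsto(\ib(\alpha))_{\alpha\in B}$ is injective, so an admissible array for the block $B$ restricts to an admissible function of $\ib_{V(B)}$. We conclude that $\|R\|_t\le C\Psi(t)\le C\Psi(k)$.
\end{proof}

\subsection{Moments and tails}\label{sec:mom}

The bound of Proposition~\ref{prop:count} is attained by every bounded kernel. In other words, no cancellation between the projections can change the order of a moment.

\begin{theorem}\label{th:moments}
If $h$ is bounded, then for all $2\le t\le\min(m,n)$,
\[
c\,\Psi(t)\le\|U_{m,n}-\theta\|_t\le C\,\Psi(t).
\]
\end{theorem}

\begin{proof}
Take an even integer $k\in[t,2t]$. Only closed sequences contribute to the $k$-th moment of~\eqref{eq:dec}, so this moment is at most $C^kA_k$. The upper bound follows from Proposition~\ref{prop:count}. The lower bound is proved in Appendix~\ref{app:mom}.
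\end{proof}

\begin{corollary}\label{cor:tails}
If $h$ is bounded, then for $2\le t\le\nu/2$,
\[
\Pp\big(|U_{m,n}-\theta|\ge C\Psi(t)\big)\le e^{-t},\qquad
\Pp\big(|U_{m,n}-\theta|\ge c\Psi(t)\big)\ge e^{-Ct}.
\]
In particular, there is a constant $C_0$ such that
\begin{equation}\label{eq:heavy}
\Pp(|Z_{m,n}|\ge x)\ge e^{-x^2/4}\qquad\text{for }C_0\sqrt T\le x\le\sqrt\nu .
\end{equation}
\end{corollary}

\begin{proof}
Let $X=U_{m,n}-\theta$. The first bound is Markov's inequality. The Paley--Zygmund inequality gives
\[
\Pp(|X|\ge\|X\|_t/2)\ge(1-2^{-t})^2\big(\|X\|_t/\|X\|_{2t}\big)^{2t},
\]
and the second bound follows from Theorem~\ref{th:moments} and~\eqref{eq:psi}. Apply it with $t=x\sqrt T/c$, where $c$ is its constant. If $C_0$ is large, then $\max(2,T)\le t\le x^2/(cC_0)\le\nu/2$ and $Ct\le x^2/4$. Moreover $c\Psi(t)\ge\sigma_{m,n}x$ by~\eqref{eq:psi}. This proves~\eqref{eq:heavy}.
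\end{proof}

\subsection{Cumulants}\label{sec:cum}

Theorem~\ref{th:moments} shows that the moments of $Z_{m,n}$ have Gaussian order of magnitude up to order $\Lambda$. To obtain the exact Gaussian tail, we need the cumulants $\kappa_j(Z_{m,n})$.

\begin{proposition}\label{prop:cum}
For every integer $3\le j\le\Lambda$ such that $\|h\|_j<\infty$,
\[
|\kappa_j(Z_{m,n})|\le j!\,(C\|h\|_j)^j\,\Lambda^{-(j-2)/2}.
\]
\end{proposition}

The proof, in Appendix~\ref{app:cum}, exploits the fact that $A_k$ is a sum of positive terms. About $\Lambda/j$ disjoint linked closed sequences of length $j$ form a closed sequence of length about $\Lambda$. A bound on $A_k$ for $k\asymp\Lambda$ therefore bounds the linked sequences of every smaller length. A cluster expansion then converts these bounds into bounds on cumulants.

\section{Asymptotic behavior}\label{sec:asymp}

We now let $m_N+n_N=N$ and $m_N/N\to\rho\in(0,1)$, and we write $Z_N=Z_{m_N,n_N}$. By~\eqref{eq:var},
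\[
\sigma_{m_N,n_N}^2\asymp N^{-d},\qquad T\asymp N^\tau,\qquad \Lambda\asymp N^{\min(\tau,1)}.
\]
A statement containing $\pm$ is meant for both signs.

\subsection{The Gaussian range}\label{sec:range}

Let $t_N\to\infty$. We say that the \emph{Gaussian moderate deviation principle} (MDP) holds at speed $t_N$ if
\[
\frac1{t_N}\log\Pp\big(\pm Z_N\ge y\sqrt{t_N}\big)\xrightarrow[N\to\infty]{}-\frac{y^2}2\qquad\text{for all }y>0 .
\]

\begin{theorem}\label{th:main}
Let $h$ be bounded, and suppose that all principal support graphs are connected.
\begin{enumerate}
\item[(i)] Let $t_N\to\infty$ and $t_N=o(N)$. The Gaussian MDP holds at speed $t_N$ if and only if $t_N=o(N^\tau)$.
\item[(ii)] We have $\kappa_3(Z_N)=O(N^{-1/2})$. If $0<\beta<1/4$ and $x_N=o(N^{\min(\tau/2,\beta)})$, then uniformly in $0\le x\le x_N$,
\[
\Pp(\pm Z_N\ge x)=\tail(x)\,\exp\big(\pm\kappa_3(Z_N)x^3/6\big)\,(1+o(1)).
\]
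In particular, $\Pp(\pm Z_N\ge x)/\tail(x)\to1$ uniformly on $[0,x_N]$ if $x_N=o(N^{\min(\tau/2,1/6)})$.
\item[(iii)] If $\tau<1$, then $\Pp(|Z_N|\ge x)\ge e^{-x^2/4}$ for $CN^{\tau/2}\le x\le cN^{1/2}$.
\end{enumerate}
\end{theorem}

Two more lemmas are required. The first is due to \citet{rss}. We quote it from \citet[Theorem~2.2]{djs}, taking $\Delta=\sqrt s$ there.

\begin{lemma}\label{lem:rss}
Let $X$ have mean $0$ and variance $1$, let $s\ge2$ be even, and suppose that
\begin{equation}\label{eq:S}
|\kappa_j(X)|\le(j-2)!\,s^{-(j-2)/2}\qquad\text{for }3\le j\le s+2 .
\end{equation}
Let $\varphi(z)=\sum_{j=2}^s\kappa_j(X)z^j/j!$, let $z(x)$ be the branch of the solution of $\varphi'(z)=x$ with $z(0)=0$, and let $L(x)=x^2/2-xz(x)+\varphi(z(x))$. Then, for $0\le x\le\sqrt s/10$,
\[
\Pp(X\ge x)=\tail(x)\,e^{L(x)}\Big(1+O\Big(\frac{1+x}{\sqrt s}\Big)\Big),\qquad L(x)=O\Big(\frac{x^3}{\sqrt s}\Big),
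\]
with absolute implied constants.
\end{lemma}

The second lemma, proved in Appendix~\ref{app:range}, shows that the cumulants of low order are small at a rate that does not depend on $\tau$.

\begin{lemma}\label{lem:low}
If all principal support graphs are connected, then for every $j\ge3$ such that $\|h\|_j<\infty$,
\[
|\kappa_j(Z_N)|\le(Cj)^{Cj}\,\|h\|_j^j\,N^{-\frac12\min(j-2,\ j/2)} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Proposition~\ref{prop:cum}, $|\kappa_j(Z_{m,n})|\le(j-2)!\,(C/\sqrt\Lambda)^{j-2}$ for $3\le j\le\Lambda$. When $\Lambda$ exceeds a constant, both $Z_{m,n}$ and $-Z_{m,n}$ therefore satisfy~\eqref{eq:S} for some even $s\asymp\Lambda$. Lemma~\ref{lem:rss} gives
\begin{equation}\label{eq:cramer}
\left|\log\frac{\Pp(\pm Z_{m,n}\ge x)}{\tail(x)}\right|\le C\,\frac{1+x^3}{\sqrt\Lambda}\qquad\text{for }0\le x\le c\sqrt\Lambda .
\end{equation}

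(i) We have $t_N=o(\nu)$. If also $t_N=o(T)$, then $t_N=o(\Lambda)$. For $x=y\sqrt{t_N}$, the right side of~\eqref{eq:cramer} is then $o(t_N)$, and the MDP follows. Otherwise, $T\le Kt_N$ along a subsequence, for some $K$. Take $y=C_0\sqrt K$. Then~\eqref{eq:heavy} gives $\Pp(|Z_N|\ge y\sqrt{t_N})\ge e^{-y^2t_N/4}$ for all large $N$ in the subsequence, so the MDP fails.

(ii) The bound on $\kappa_3=\kappa_3(Z_N)$ is in Lemma~\ref{lem:low}. We treat the sign $+$, the other being identical. Note that $x_N=o(\sqrt s)$. By~\eqref{eq:S}, $|\varphi''-1|\le1/3$ on $[0,\sqrt s/4]$. Hence $z(x)\in[0,2x]$ and, by convexity,
\[
L(x)=\min_{0\le z\le2x}\Big\{\frac{(z-x)^2}2+\frac{\kappa_3z^3}6+r(z)\Big\},\qquad r(z)=\sum_{j=4}^s\frac{\kappa_j(Z_N)z^j}{j!}.
\]
Let $0\le z\le2x_N$. By Lemma~\ref{lem:low}, a term of $r(z)$ with $j\le(\log N)^2$ is at most $((\log N)^CN^{\beta-1/4})^j$ in absolute value. By~\eqref{eq:S}, any other term is at most $z^2(z/\sqrt s)^{j-2}\le N2^{-j}$. So $r(z)=o(1)$ uniformly. Since $|z^3-x^3|\le12x^2|z-x|$ on $[0,2x]$, we obtain
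\[
L(x)=\kappa_3x^3/6+O(\kappa_3^2x^4)+o(1)=\kappa_3x^3/6+o(1).
\]
Lemma~\ref{lem:rss} concludes.

(iii) This is~\eqref{eq:heavy}.
\end{proof}

\begin{remark}
By (iii), the exponent $\tau/2$ in (ii) is optimal for every kernel for which it is the active constraint. The exponent $1/6$ cannot be raised in general. For the signed motif $K_{1,2}$, the variable $Z_N$ is a normalized sum of $m_N$ i.i.d. variables with variance $1$ and third moment $6\binom{n_N}3\binom{n_N}2^{-3/2}\to\sqrt8$, so $\kappa_3(Z_N)\asymp N^{-1/2}$. Finally, the restriction $t_N=o(N)$ cannot be dropped from (i). For the mean of $Y_{ij}=\xi_i$, we have $\tau=\infty$ but $|Z_N|\le C\sqrt N$.
\end{remark}

\subsection{Applications}

\paragraph{Running example A: Signed motifs.}
Here $\tau$ is the minimum of $|S|/(\omega(F-S)-1)$, which is Enomoto's toughness of $F$. It equals $1$ for a path on at least three nodes. To disconnect $K_{p,q}$ one must delete a whole side, so $\tau=p/(q-1)$ when $p\le q$ and $q\ge2$. The three motifs of the introduction thus have $\tau=1$, $2/3$ and $1/4$, which gives the ranges announced there.

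The principal support graphs alone do not determine the range. The signed motif $K_{2,2}$ has $d=4$ and $\tau=2$, so its MDP holds at all speeds $o(N)$. Now add to its $U$-statistic that of the signed star $K_{1,4}$. The sum is a $U$-statistic with a $2\times4$ kernel. It has the same principal support graphs, the same rate and the same limit. However, deleting the center of the star gives $\tau=(5-4+1)/3=2/3$, so the MDP already fails at speed $N^{2/3}$.

\paragraph{Running example B: Row heterogeneity in binary networks.}
This statistic is degenerate of order two, but $\tau=1$ and $\Lambda\asymp N$. By~\eqref{eq:cramer}, the logarithm of the ratio of its tail to the Gaussian tail is $O((1+x^3)/\sqrt N)$ for $0\le x\le c\sqrt N$, just as for a mean of $N$ bounded i.i.d. variables. When the null variance is known, the Gaussian test of nominal level $\alpha_N\le1/2$ therefore has true level $\alpha_N(1+o(1))$, provided that $\log(1/\alpha_N)=o(N^{1/3})$.

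\section{Extensions}\label{sec:ext}

\subsection{Unbalanced asymptotic frameworks}

When $m$ and $n$ have different orders, deleting a row node and deleting a column node no longer have the same cost. The number $T$ accounts for this and replaces $N^\tau$.

\begin{theorem}
Let $h$ be bounded. The bound~\eqref{eq:cramer} holds for all $m,n$ such that $\Lambda\ge C$. If $m_N,n_N\to\infty$ in any way, and $t_N\to\infty$ with $t_N=o(\min(m_N,n_N))$, then the Gaussian MDP holds at speed $t_N$ if and only if $t_N=o(T)$.
\end{theorem}

\begin{proof}
The proofs of~\eqref{eq:cramer} and of Theorem~\ref{th:main}(i) were written in terms of $T$, $\nu$ and $\Lambda$. They use only Section~\ref{sec:mc} and Lemma~\ref{lem:rss}, which require no relation between $m$ and $n$.
\end{proof}

For example, the signed star $K_{1,q}$ with $q\ge2$ has $T\asymp m^{1/(q-1)}$. Once $n$ exceeds this value, additional columns reduce the variance but do not widen the Gaussian range.

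\subsection{Unbounded kernels}

We return to the framework of Section~\ref{sec:asymp}. If $h$ has finite moments of all orders and $\tau>0$, Proposition~\ref{prop:cum} shows that each cumulant of order at least three tends to zero. This recovers the CLT of \citet{leminh24} for such kernels. Polynomial growth of the moments gives a polynomial range.

\begin{theorem}\label{th:unb}
Suppose that all principal support graphs are connected, and that $\|h\|_k\le Ck^\gamma$ for some $\gamma\ge0$ and all $k\ge1$. Let $\tau'=\min(\tau,1)/(1+2\gamma)$. Then the Gaussian MDP holds at every speed $t_N\to\infty$ with $t_N=o(N^{\tau'})$, and Theorem~\ref{th:main}(ii) holds with $\tau'$ in place of $\tau$.
\end{theorem}

\begin{proof}
For $3\le j\le s+2\le\Lambda$, we have $j^{\gamma j}\le C^js^{\gamma(j-2)}$. Proposition~\ref{prop:cum} then gives $|\kappa_j(Z_N)|\le(j-2)!\,(Cs^\gamma/\sqrt\Lambda)^{j-2}$. So~\eqref{eq:S} holds for some even $s\asymp\Lambda^{1/(1+2\gamma)}\asymp N^{\tau'}$, and~\eqref{eq:cramer} holds with $s$ in place of $\Lambda$. This gives the MDP. In Lemma~\ref{lem:low}, the factor $\|h\|_j^j$ is absorbed in $(Cj)^{Cj}$, so the proof of (ii) applies with this value of $s$.
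\end{proof}

The moment condition holds for polynomial kernels of Gaussian entries, or of Poisson entries with bounded intensities. We do not claim that $\tau'$ is optimal.

\section{Conclusion}

Connectedness of the principal support graphs decides whether a $U$-statistic on an RCE matrix has a Gaussian limit. We have shown that the resistance of all its support graphs to node deletion decides how far its tails are Gaussian. For bounded kernels, the criterion is necessary and sufficient at all speeds that are negligible compared with the smaller dimension. It can be computed from the finite list of support graphs.

Three questions are left open. Beyond the Gaussian range, Corollary~\ref{cor:tails} gives the order of the two-sided logarithmic tail, but neither its constant nor which of the two tails is responsible. Speeds of order $\min(m,n)$ and above, at which the empirical distribution of the node variables can itself deviate, are not treated. Finally, the exact range for unbounded kernels remains to be found.

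\appendix

\section{Proofs for Section~\ref{sec:closed}}\label{app:closed}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
Fix $\alpha\in\cA$. For $a\in I_\alpha$, write $M_a$ for the corresponding slice of $M$ and $\chi_a$ for the coordinate of $\chi^\alpha$. It is enough to prove
\begin{equation}\label{eq:step}
\Big\|\Big[\sum_a\chi_aM_a\Big]_t\Big\|_t\le C[M]_t ,
\end{equation}
since this can be applied conditionally to each $\alpha$ in turn. We may assume that $M\neq0$.

Fix a partition $\pi$ of $\cA\setminus\{\alpha\}$, with $r\ge0$ blocks. For $x=(x^B)_{B\in\pi}$, let $f_a(x)=\langle M_a,\bigotimes_Bx^B\rangle$. Let $g$ be a standard Gaussian vector of the same shape as $x$. By multilinearity,
\[
\E_gf_a(x+g)=f_a(x),\qquad b_a^2:=\E_gf_a(x+g)^2=\sum_{J\subseteq\pi}|M_a^J|^2 .
\]
Here $M_a^J$ is $M_a$ contracted with the arrays $x^B$, $B\in J$, and $|\cdot|$ is the Euclidean norm.

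Suppose that all the $x^B$ are admissible, and let $(z_a)$ be non-negative and admissible. The array with slices $z_aM_a^J/|M_a^J|$, where $0/0=0$, is admissible for the block $\{\alpha\}\cup\bigcup_{B\notin J}B$. Hence $\sum_az_a|M_a^J|\le[M]_t$, and
\[
\sum_az_ab_a\le K:=2^r[M]_t .
\]
Set $\lambda=t/K$. We claim that
\begin{equation}\label{eq:Q}
Q:=\sum_a\min(\lambda b_a,\lambda^2b_a^2)\le t .
\end{equation}
Indeed, $z_a=\min(1,\lambda b_a)$ satisfies $\sum_az_a^2\le Q=\lambda\sum_az_ab_a$. If $Q>t$, then $z\sqrt{t/Q}$ is admissible, which gives the contradiction $\sqrt{tQ}\le\lambda K=t$.

The function $\psi_a(u)=\log\E e^{u\chi_a}$ satisfies $0\le\psi_a(u)\le2\min(|u|,u^2)$, by boundedness and Hoeffding's lemma. The random variable
\[
\Xi=\E_g\exp\sum_a\big(\lambda\chi_af_a(g)-\psi_a(\lambda f_a(g))\big)
\]
has mean $1$ and does not depend on $x$. Use the identity $\E F(g)=\E[F(x+g)e^{-\langle x,g\rangle-|x|^2/2}]$, then Jensen's inequality, then~\eqref{eq:Q}. This gives
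\[
\log\Xi\ge\lambda\sum_a\chi_af_a(x)-\sum_a\E_g\psi_a(\lambda f_a(x+g))-\frac{|x|^2}2\ge\lambda\sum_a\chi_af_a(x)-2t-\frac{rt}2 .
\]
Thus $\sup_x\sum_a\chi_af_a(x)\le K(2+r/2+(\log\Xi)_+/t)$. Since $\Pp(\log\Xi>u)\le e^{-u}$, we have $\|(\log\Xi)_+\|_t\le t$. Applying this to $M$ and $-M$, and summing over $\pi$, proves~\eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Let $\Sigma$ be the sum to be bounded. We may assume that $\Sigma>0$. Put $L=\log t$.

\emph{Reduction to a linear problem.} Let $X=(X_v)$ take the value $\ib$ with probability $\Sigma^{-1}\prod_B|x^B(\ib_{V(B)})|$, and let $\Ent$ denote Shannon entropy. Then
\[
\log\Sigma=\Ent(X)+\sum_B\E\log|x^B(X_{V(B)})| .
\]
The quantity $2\E\log|x^B(X_{V(B)})|$ is non-positive. By Jensen's inequality, it is also at most $L-\Ent(X_{V(B)})$. Order the nodes, and let $y_v=\Ent(X_v\mid X_u,\,u<v)\in[0,\log N_v]$. Then $\Ent(X)=\sum_vy_v$ and $\Ent(X_{V(B)})\ge\sum_{v\in V(B)}y_v$. It follows that
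\begin{equation}\label{eq:lp}
2\log\Sigma\le2\sum_vy_v-\sum_B\Big(\sum_{v\in V(B)}y_v-L\Big)_+ .
\end{equation}

\emph{Rounding.} Write $y_v=Lz_v+\delta_v$, with $z_v=\min(1,y_v/L)$ and $\delta_v=(y_v-L)_+$. We use the threshold rounding familiar from the vertex cover problem in bipartite graphs. For $\lambda$ uniform on $(0,1)$, let
\[
W=\{u\in V_1(G):\lambda<z_u\}\cup\{v\in V_2(G):\lambda>1-z_v\}.
\]
Then $\Pp(v\in W)=z_v$ for every node. An edge $(u,v)$ with $z_u+z_v>1$ always has an endpoint in $W$. An edge with $z_u+z_v\le1$ never has both endpoints in $W$.

Let $E_W$ be the set of edges with both endpoints in $W$. For a set of edges, let $\rk$ denote the largest number of them that form a forest. We claim that, for every $B\in\pi$,
\begin{equation}\label{eq:block}
L\,\E\rk(B\cap E_W)+\sum_{v\in V(B)}\delta_v\le\Big(\sum_{v\in V(B)}y_v-L\Big)_+ .
\end{equation}
Suppose first that $V(B)$ has a node with $z_v=1$, or that $B$ has an edge with $z_u+z_v>1$. Then $W\cap V(B)$ is never empty, so $\rk(B\cap E_W)\le|W\cap V(B)|-1$. Taking expectations gives~\eqref{eq:block}. In the remaining case, the left side of~\eqref{eq:block} is zero.

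Now $\sum_B\rk(B\cap E_W)\ge\rk(E_W)=|W|-\omega(G[W])$, where $G[W]$ is the induced subgraph, and every node lies in some $V(B)$. Inserting~\eqref{eq:block} into~\eqref{eq:lp}, we obtain
\[
2\log\Sigma\le L\,\E\big[|W|+\omega(G[W])\big]+\sum_v\delta_v=\E\Big[L\,\omega(G[W])+\sum_{v\in W}(L+\delta_v)\Big].
\]
The equality holds because $\delta_v>0$ forces $v\in W$. Finally, $L+\delta_v=\max(L,y_v)\le\log N_v$. The lemma follows with $S=V(G)\setminus W$.
\end{proof}

\section{Proofs for Section~\ref{sec:mom}}\label{app:mom}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:moments}]
Fix $G\in\cS$ and $S\subseteq V(G)$. We transform $U_{m,n}-\theta$ into a polynomial in independent signs, using operations whose norms on $L^t$ are bounded by constants. We then bound a moment of this polynomial.

\emph{Step 1: selecting the number of nodes.} Let $U^{(e)}$ be the part of~\eqref{eq:dec} indexed by graphs with $e$ nodes. Retain each row and each column independently with probability $u$. Condition $U_{m,n}-\theta$ on the AHK variables of the complete graph on the retained nodes, and average over the choice of these nodes. By~\eqref{eq:canon}, the result is $\sum_{e=1}^Du^eU^{(e)}$. Its $L^t$ norm is at most $\|U_{m,n}-\theta\|_t$ for every $u\in[0,1]$. Interpolation at $D+1$ fixed values of $u$ gives $\|U^{(v(G))}\|_t\le C\|U_{m,n}-\theta\|_t$.

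\emph{Step 2: selecting the graph.} Choose disjoint sets $I_v$ of $\lfloor m/p\rfloor$ rows for $v\in V_1(G)$, and of $\lfloor n/q\rfloor$ columns for $v\in V_2(G)$. Let $\widehat G$ have nodes $\bigcup_vI_v$ and edges $\bigcup_{(u,v)\in E(G)}I_u\times I_v$. Each $\ib\in\prod_vI_v$ defines a copy $G_{\ib}\subseteq\widehat G$ of $G$. The variables in $H(\widehat G)$ fall into disjoint groups, indexed by $\cA=V(G)\cup E(G)$. Let $\E_\alpha$ integrate out the group $\alpha$, and let $\cA_0$ consist of the edges and the isolated nodes of $G$.

Condition $U^{(v(G))}$ on $H(\widehat G)$, and apply $\prod_{\alpha\in\cA_0}(\mathrm{Id}-\E_\alpha)$. A term $p^F$ is annihilated unless $F\subseteq\widehat G$ and $H(F)$ meets every group in $\cA_0$. In that case $F$ meets every $I_v$. Since $v(F)=v(G)$, it is one of the graphs $G_{\ib}$. These terms are unchanged, because $\E_\alpha p^{G_{\ib}}=0$ for $\alpha\in\cA_0$ by~\eqref{eq:canon}. Hence
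\[
\|U_{m,n}-\theta\|_t\ge\frac c{w(G)}\Big\|\sum_{\ib}p^{G_{\ib}}\Big\|_t .
\]

\emph{Step 3: passing to signs.} All the $p^{G_{\ib}}$ are given by one non-zero function $f\in L^2([0,1]^{\cA})$. The Walsh functions form an orthonormal basis of $L^2([0,1])$, take the values $\pm1$, and include the constant $1$. Among the products $\bigotimes_\alpha W_\alpha$ of Walsh functions that have a non-zero coefficient $b$ in $f$, choose one for which $J=\{\alpha:W_\alpha\not\equiv1\}$ is minimal under inclusion. Condition on the signs $W_\alpha(X)$, for all $\alpha\in J$ and all variables $X$ in the group $\alpha$. By minimality, this maps $\sum_{\ib}p^{G_{\ib}}$ to $bR$, where
\[
R=\sum_{\ib\in\prod_vI_v}\ \prod_{\alpha\in J}\varepsilon_{\ib(\alpha)}
\]
and the $\varepsilon$'s are independent uniform signs on the nodes and edges of $\widehat G$. The number $b$ does not depend on $m$, $n$ or $t$.

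\emph{Step 4: counting.} Let $l=\min(\lfloor t/2\rfloor,\lfloor m/p\rfloor,\lfloor n/q\rfloor)$. Since $t\le\nu$, we have $l\ge ct$. The moment $\E R^{2l}$ is at least the number of sequences $(\ib^1,\dots,\ib^{2l})$ in which every node and every edge of $\widehat G$ is used an even number of times. We construct such sequences as follows.

For $v\in S$, use one fixed element of $I_v$ throughout. For each component $Q$ of $G-S$, choose a perfect matching of $[2l]$, and assign distinct elements of $\prod_{v\in V(Q)}I_v$ to its $l$ pairs. No edge of $G$ joins two components, so these sequences have the required parity. Different choices give different sequences. With $N_Q=\prod_{v\in V(Q)}|I_v|\ge l$, we get
\[
\E R^{2l}\ge\prod_Q(2l-1)!!\,(N_Q)_l\ge\prod_Q\big(lN_Q/e^2\big)^l .
\]
Therefore $\|R\|_t\ge\|R\|_{2l}\ge c\,(t^{\omega(G-S)}w(G)/w(S))^{1/2}$. Divide by $w(G)$ and maximize over $G$ and $S$.
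\end{proof}

\section{Proofs for Section~\ref{sec:cum}}\label{app:cum}

\begin{proof}[Proof of Proposition~\ref{prop:cum}]
Write $\sigma=\sigma_{m,n}$ and $Z=Z_{m,n}$.

\emph{Step 1: linked sequences.} Let $B_i$ be the sum of $\prod_\ell w(G_\ell)^{-1}$ over the linked closed sequences in $(\cS_{m,n})^i$. We show that
\begin{equation}\label{eq:linked}
B_i\le i!\,\Lambda\,\big(C\sigma/\sqrt\Lambda\big)^i\qquad\text{for }1\le i\le\Lambda .
\end{equation}
Let $r=\lfloor\Lambda/i\rfloor$ and $k=ri\in[\Lambda/2,\Lambda]$. Partition $[k]$ into $r$ blocks of size $i$. Fill the blocks one after another with linked closed sequences in $K_{Dm,Dn}$, each avoiding the nodes already used. At most $pk\le pm$ rows and $qk\le qn$ columns are ever used, so a copy of $K_{m,n}$ is available at each stage. The resulting sequence of length $k$ is closed, and it determines the partition. With Proposition~\ref{prop:count} and~\eqref{eq:psi}, this gives
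\[
\frac{k!}{r!}\Big(\frac{B_i}{i!}\Big)^r\le A_k\le\big(C\sigma\sqrt k\big)^k .
\]
Since $k!\ge(k/e)^k$ and $r!\le\Lambda^r$, taking $r$-th roots proves~\eqref{eq:linked}.

For a linked sequence $\Gb=(G_1,\dots,G_i)$ in $\cS_{m,n}$, let
\[
\mu(\Gb)=\frac1{i!}\,\E\prod_{\ell=1}^i\frac{a_{G_\ell}\,p^{G_\ell}}\sigma .
\]
This vanishes unless $\Gb$ is closed. By H\"older's inequality and~\eqref{eq:linked}, for $i\le j$,
\begin{equation}\label{eq:mu}
\sum_{|\Gb|=i}|\mu(\Gb)|\le\Lambda\,\epsilon^i,\qquad\text{where }\epsilon=C\|h\|_j/\sqrt\Lambda
\end{equation}
and $|\Gb|$ denotes the length.

\emph{Step 2: cluster expansion.} Every sequence splits uniquely into linked subsequences with no node in common, and these involve independent variables. As formal power series modulo $z^{j+1}$, we thus have
\[
\sum_{k\ge0}\frac{z^k\,\E Z^k}{k!}=\sum_{r\ge0}\frac1{r!}\sum_{\substack{\Gb_1,\dots,\Gb_r\text{ linked}\\ \text{pairwise node-disjoint}}}\ \prod_{a=1}^r\mu(\Gb_a)z^{|\Gb_a|}.
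\]
We use Mayer's formula for the logarithm of such a series, together with the bound of \citet{penrose}; both are presented in \citet{scott}. They state that the logarithm is
\[
\sum_{r\ge1}\frac1{r!}\sum_{\Gb_1,\dots,\Gb_r\text{ linked}}u(\Gb_1,\dots,\Gb_r)\prod_{a=1}^r\mu(\Gb_a)z^{|\Gb_a|},
\]
where $|u(\Gb_1,\dots,\Gb_r)|$ is at most the number of trees on $[r]$ such that $\Gb_a$ and $\Gb_b$ share a node for every edge $ab$ of the tree.

Fix the lengths $i_1+\dots+i_r=j$ and a tree on $[r]$. Relabel each $\Gb_a$ by its own independent uniform permutations of the rows and of the columns. This does not change $\mu(\Gb_a)$. Given $\Gb_b$, the relabeled $\Gb_a$ meets it with probability at most $D^2i_ai_b/\nu$. By removing leaves one at a time, we see that all the edges of the tree are intersections with probability at most $(D^2/\nu)^{r-1}\prod_ai_a^{\deg(a)}$. By Cayley's formula, the sum of $\prod_ai_a^{\deg(a)}$ over all trees is $j^{r-2}\prod_ai_a\le j^r2^j$. There are at most $2^j$ choices of the lengths. Using~\eqref{eq:mu} and $\Lambda\le\nu$, we conclude that
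\[
\frac{|\kappa_j(Z)|}{j!}\le\sum_{r\ge1}\frac{4^jj^r}{r!}\Big(\frac{D^2}\nu\Big)^{r-1}\Lambda^r\epsilon^j\le\Lambda\,\big(4e^{D^2}\epsilon\big)^j .\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:range}}\label{app:range}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
Expand $\kappa_j(Z_N)$ by multilinearity, using~\eqref{eq:dec}. The joint cumulant of $p^{G_1},\dots,p^{G_j}$ vanishes if the sequence is not linked, by independence. It also vanishes if the sequence is not closed, since every term of the moment-cumulant formula then has a zero factor. The same formula bounds it by $j^{2j}(C\|h\|_j)^j$.

Consider a linked closed sequence. Let $v_\ell=v(G_\ell)$, and let $V$ be the number of nodes of the union. The coefficient of its joint cumulant is at most $C^jN^{jd/2-\sum_\ell v_\ell}=C^jN^{-V-\mathcal E/2}$, where
\[
\mathcal E=\sum_\ell(v_\ell-d)+\Big(\sum_\ell v_\ell-2V\Big).
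\]
For each $V\le Dj$, there are at most $N^V(Cj)^{Dj}$ sequences. It is therefore enough to prove that $\mathcal E\ge\min(j-2,j/2)$.

Call $\ell$ \emph{principal} if $v_\ell=d$, and \emph{large} otherwise. Let $Q$ be a connected component of the union of the principal $G_\ell$. Since these graphs are connected, each of them lies in one such component. Let $j_Q\ge1$ be the number of principal indices whose graph lies in $Q$, and let $k_Q$ be the number of large indices whose graph meets $Q$.

Take a spanning tree of $Q$. Each of its edges belongs to at least two members of the sequence. A member with $u\ge1$ nodes in $Q$ contains at most $u-1$ of these edges. Hence
\[
2(v(Q)-1)\le\sum_\ell|V(G_\ell)\cap V(Q)|-j_Q-k_Q .
\]
Every node of the union that lies outside these components is covered at least twice. Summing over $Q$, we get
\begin{equation}\label{eq:excess}
\mathcal E\ge\sum_{\ell\text{ large}}(v_\ell-d)+\sum_Q(j_Q+k_Q-2).
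\end{equation}

If no index is large, there is a single component, and $\mathcal E\ge j-2$. Otherwise $k_Q\ge1$ for all $Q$, because the sequence is linked. Then $j_Q+k_Q-2\ge j_Q/2$, except when $j_Q=k_Q=1$. Such an exceptional component contributes zero to~\eqref{eq:excess}. By closedness, it is contained in the only large member that meets it.

Suppose that a large member $G_\ell$ contains $a$ exceptional components. Then $v_\ell-d\ge\max(1,(a-1)d)$. It follows that $v_\ell-d\ge(a+1)/2$, unless $a=2$, $d=1$ and $v_\ell=2$. In this last case, $G_\ell$ and its two exceptional components meet no other member. So $j=3$, and $\mathcal E\ge1=j-2$. In every other case, each of the $j$ indices accounts for at least $1/2$ in~\eqref{eq:excess}, so $\mathcal E\ge j/2$.
\end{proof}

\end{document}
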